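# Nonparametric Limits of Matrix Completion with Columns in Union and Sums of Subspaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—Gao, Wang, Chow, Berger and Seversky studied matrices whose columns lie in $r$-dimensional subspaces of $\mathbb R^n$ or in their pairwise sums, and stated conditions under which each column is completed exactly. We construct matrices that satisfy all of those conditions, with arbitrarily many columns, on which every estimator fails on a given column with probability at least $1/4$, even if it knows the subspaces. We then determine what can be achieved. Suppose that each column lies in a sum of $s$ separated subspaces, that sums of $t$ subspaces are incoherent ($s\le t\le 2s$), and that columns and their differences have coherence $O(r)$. For sampling rates between orders $r^2\log(n)/n$ and $1/r$, the optimal worst-case error on all but a small fixed fraction of the $N$ columns decays as $N^{-1/d}$, where $d=\min\{(2s-t)r,\ sr-1\}$. For sums of two subspaces, incoherent pairs give $N^{-1/(2r-1)}$, incoherent triples give $N^{-1/r}$, and incoherent quadruples give exact recovery.**

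***Index Terms*—Matrix completion, sum of subspaces, minimax lower bound, coherence**

## I. Introduction

An incoherent low-rank matrix is determined by a small random sample of its entries [2], [3]. Eriksson, Balzano and Nowak [4] considered columns in a union of subspaces, under the additional assumption that differences of columns are incoherent. Gao et al. [1] kept this assumption and allowed a column to lie in the sum of two subspaces, as happens when two disturbances in a power system affect the same measurement. Their Theorem 1 asserts that $O(r^2\log^3 n)$ entries per column suffice to recover the subspaces and any fixed column. It requires a number of columns that is exponential in $r$.

Work on related models suggests that this number could be made polynomial. For generic data in a union of subspaces, order $rn$ columns per subspace are necessary and sufficient [5]. A parameter count also suffices for generic linear measurements [6], and [7] learns incoherent dictionaries from incomplete samples with random coefficients. The lower bounds we know for unions and sums of subspaces are polynomial in the dimensions. Nonparametric rates are known for noisy matrices generated by an unknown smooth function of latent variables [8], [9]. The model of [1], however, has no noise, and its subspaces have finitely many parameters.

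We show that its worst-case error is nonparametric all the same. We make three contributions. (1) No number of columns guarantees exact completion under the hypotheses of [1], so the column recovery assertion of that theorem is false as stated. (2) We prove a lower bound of order $N^{-1/d}$, where $d$ depends on how many subspaces are jointly incoherent. In particular, small entrywise error needs exponentially many columns in $r$ under pairwise incoherence, even with bounded coherence parameters. (3) Every completion consistent with the model attains the rate $N^{-1/d}$, without knowledge of the subspaces.

Several tools are borrowed. Hiding signs in unobserved entries goes back to [3], and placing an independent sign at each point of a packing is Assouad's method [10]. The role of $2s$ blocks in unique block-sparse representation is classical; see [11]. Our construction and dimension bound adapt Reed–Solomon codes and the Singleton bound [12]. Counting patterns of polynomials was used for matrix completion in [13].

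Section II states the results and Section III derives them from nine lemmas. Section IV gives a small example and Section V concludes. The lemmas are proved in the Appendix.

## II. Problem Formulation and Main Results

### A. Problem formulation and assumptions

Let $1\le s\le t\le 2s\le k$. Let $S_1,\dots,S_k\subset\mathbb R^n$ have dimension at most $r$, and write $S_A=\sum_{i\in A}S_i$. The coherences of a subspace and of a nonzero vector are
$$\mu(S)=\frac{n}{\dim S}\max_a\|\mathcal P_Se_a\|_2^2,\qquad \mu(x)=\frac{n\|x\|_\infty^2}{\|x\|_2^2}.$$
Fix $\mu_0,\mu_1\ge1$ and $0<\epsilon_0<1$. The family of subspaces is *admissible* if it satisfies B1 and B2.

**B1.** Any $t$ of the subspaces are linearly independent, and their sum has coherence at most $\mu_0$.

**B2.** Each $S_i$ contains a unit vector at distance at least $\epsilon_0$ from every $S_A$ with $|A|=s$ and $i\notin A$.

Let $\mathcal M$ be the set of matrices $X=[x_1,\dots,x_N]$ that satisfy B3 for some admissible family.

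**B3.** Each column has norm at most one and lies in some $S_A$ with $|A|=s$. All nonzero columns and nonzero differences of two columns have coherence at most $\mu_1$.

Entries are observed independently with probability $p$, and $\Omega_j$ is the set of rows observed in column $j$. Estimators may be randomized. The letters $c,C$ denote positive constants that depend only on $s$ and may change from line to line. The key quantity is
$$d:=\min\{(2s-t)r,\ sr-1\}.\tag{1}$$

We also recall the hypotheses of [1, Theorem 1]. Call a column *mixed* if it lies in some $S_i+S_j$ but in no single subspace. Let $p_i>0$ be the fraction of columns in $S_i$, and $q_i$ the fraction that are mixed and involve $S_i$. Let $S_{i,\epsilon_0}$ consist of the points of $S_i$ at distance at least $\epsilon_0$ from the other subspaces and their pairwise sums.

**A1.** The subspaces are independent, every $S_i$ and $S_i+S_j$ has coherence at most $\mu_0$, and B3 holds with $s=2$.

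**A2.** There are $0<v_0\le1$ and $0<v_1<v_2\le1$ for which the following hold.

- (i) A fraction at least $v_0p_i$ of the columns lies in $S_{i,\epsilon_0}$.
- (ii) For $x\in S_{i,\epsilon_0}$, a fraction at least $v_0(\epsilon_0/\sqrt3)^rp_i$ of the columns lies in $S_i$ within $\epsilon_0/\sqrt3$ of $x$. The fraction that are mixed, involve $S_i$ and lie within $\epsilon_0$ of $x$ is between $v_1\epsilon_0^{2r}q_i$ and $v_2\epsilon_0^{2r}q_i$.

We impose (ii) at every such $x$ of norm at most one, whether or not it is a column. The remaining hypotheses are $N\ge N_*$ and
$$p\ge \frac{C_1\mu_0^2r^2\log^3(4\beta_0n)}{nv_0},\qquad 
\frac{q_i}{p_i}\le\frac{C_2\,v_0\,p^2}{v_2(\sqrt3\epsilon_0)^r\big(1+\frac{2\mu_0r}{p\sqrt n}\big)^2\mu_0^3r^3\log^6(4\beta_0n)}.\tag{2}$$
Here $C_1,C_2$ are absolute constants. The number $\beta_0\ge1$ is at most polynomial in $n$, $k$, $(\sqrt3/\epsilon_0)^r$ and the reciprocals of $v_0$, $v_1$, $\min p_i$ and $\min q_i$. The threshold $N_*$ is bounded in terms of these quantities, $p$ and $\mu_1$. Note that A1 and A2(i) imply B1–B3 with $s=t=2$.

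### B. Lower bounds and a matching guarantee

We say that the columns are in *general position* if any $r$ columns in one $S_i$, and any $2r$ mixed columns in one $S_i+S_j$, are linearly independent.

**Theorem 1.** *Fix $r\ge1$, let $n$ be sufficiently large in terms of $r$, and let $\log^4(n)/n\le p\le 1/(16r)$. For infinitely many $N$ there are four independent $r$-dimensional subspaces and an index $j$ with the following property. For every estimator, even one given the subspaces, some $X$ satisfies all hypotheses of [1, Theorem 1] for these subspaces, with $\mu_0\le C$ and $\mu_1\le Cr$, and*
$$\Pr\Big(\|\hat x_j-x_j\|_\infty\ge c\sqrt{r/n}\;N^{-1/(2r-1)}\Big)\ge\frac14 .$$
*One may further require either (a) $\epsilon_0\ge c$, or (b) $\epsilon_0\ge c\sqrt{r/(np)}$ and columns in general position.*

The failure probability asserted in [1] is $O(n^{-5})$ for $k=4$. The gap is in the proof of its Lemma 6, which applies [14, Theorem 1]. That result depends on the coherence of the residual $x-\mathcal P_Sx$, for which [1] substitutes $\mu_1$. The residual lies in a sum of up to four subspaces and need not be a difference of columns. Theorem 1 does not address the subspace recovery assertion of [1], or the theorem of [4].

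**Theorem 2.** *Let $k=2s$, $d\ge1$, $\mu_0\ge C$, $\epsilon_0\le c$ and $Cr/n\le p\le c/r$. Let $N_0$ be an integer with $1/p\le N_0\le N$.*

*(a) Suppose $\mu_1\ge Cr$, and fix either of the inequalities*
$$\|\hat x_j-x_j\|_\infty\ge c\sqrt{\frac rn}\,(pN_0)^{-1/d},\qquad 
\|\hat x_j-x_j\|_2\ge c\sqrt{\frac r{np}}\,N_0^{-1/d}.\tag{3}$$
*For every estimator, even one given the subspaces, there is $X\in\mathcal M$ for which the expected number of columns satisfying this inequality is at least $N_0/4$.*

*(b) For $0<\gamma<1$ there are $c_\gamma,C_\gamma>0$, depending only on $s$ and $\gamma$, such that the same holds whenever $\mu_1\ge C_\gamma$, with $c\sqrt r$ replaced by $c_\gamma$ and $d$ by $(1-\gamma)d$ in (3).*

For example, take $\gamma=1/2$ and $1/p\le N_0=N\le2^d$ in (b). In expectation, a quarter of the columns have entrywise error of order $1/\sqrt n$. This is the order of the error made by returning zero.

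**Theorem 3.** *Let $0<\alpha<1$, $L=\log(2nk/\alpha)$ and $K=\binom ks$. Suppose*
$$p\ge C\Big(\frac{\mu_0r^2}{\epsilon_0^2}+\mu_1\Big)\frac Ln,\qquad 
\alpha pN\ge Cknr\big(r\log(2n)+\log(kN)\big).\tag{4}$$
*Fix $X\in\mathcal M$. With probability at least $1-3e^{-\alpha pN/96}$, every $\hat X\in\mathcal M$ that agrees with the observations satisfies the following for all but $\alpha N$ indices $j$. If $d=0$, then $\hat x_j=x_j$. If $d\ge1$, then $\hat x_j-x_j$ has at most $CL/p$ nonzero entries, and*
$$\|\hat x_j-x_j\|_\infty\le C\sqrt{\frac{\mu_1}n}\left(\frac{K^3\log(2n)}{\alpha pN}\right)^{1/d}.\tag{5}$$

Theorem 3 allows every column to be mixed, and it allows $kr>n$. We make no claim that a consistent $\hat X$ can be found efficiently.

To compare Theorems 2 and 3, take $k=2s$, $\mu_1=Cr$, $\alpha\le1/8$ and $N_0=\lceil8\alpha N\rceil$, with the other parameters in the range of both theorems. Consider the smallest entrywise error that can be guaranteed outside an expected fraction less than $2\alpha$ of the columns. It equals
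$$\sqrt{r/n}\,(\alpha pN)^{-1/d}$$
up to a factor $C(\log 2n)^{1/d}$. This factor is bounded once $r\ge\log\log n$. The $\ell_2$ bounds differ by a further factor $\sqrt L\,p^{-1/d}$, which does not depend on $N$. For $s=2$ the optimal rates are as follows.

| Incoherent sums | Optimal error in $N$ |
|---|---|
| pairs, as in [1] | $N^{-1/(2r-1)}$ |
| triples | $N^{-1/r}$ |
| quadruples | zero |

## III. Skeleton-Proof of the Theorems

### A. Construction of the subspaces

Assume $d\ge1$, so that $t<2s$. Let $O$ be an orthogonal $2s\times2s$ matrix whose first $m$ rows span the evaluations at $1,\dots,2s$ of the polynomials of degree less than $m$, for every $m$. Any $m$ columns of its first $m$ rows form an invertible matrix. Let $\sigma\in(0,1]$ be the least singular value among all these matrices. It depends only on $s$.

Coefficients are matrices $u\in\mathbb R^{2s\times r}$, with Frobenius norm $\|u\|$ and largest absolute entry $\|u\|_\infty$. Let $Pu$ consist of the first $t$ rows of $Ou$, and $Qu$ of the others. Put
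$$\phi(u)=(Ou)_{t+1,1},\qquad \psi(u)=(Ou)_{2s,r}.$$
Let $n\ge8sr$ and $0<\lambda\le1$. Take integers $0\le g,g_0\le n/(4r)$, with $g_0=0$ if $t>s$. Define $Fu\in\mathbb R^n$ by listing the following entries and padding with zeros.

- *Main rows:* $m_0=\lfloor n/(4tr)\rfloor$ copies of each entry of $Pu/\sqrt{m_0}$.
- *Weak rows:* each entry of $\lambda\sqrt{r/n}\,Qu$, and $g$ further copies of $\lambda\sqrt{r/n}\,\psi(u)$.
- *Separating rows:* $g_0$ copies of $\sqrt{r/n}\,\phi(u)$.

Let $R_i$ be the space of coefficient matrices supported on row $i$, and set $S_i=FR_i$.

**Lemma 1.** *For every $u$,*
$$\|Pu\|\le\|Fu\|_2\le2\|u\|,\qquad \|Fu\|_\infty\le C\sqrt{r/n}\,\|Ou\|_\infty.\tag{6}$$
*If $u$ has at most $t$ nonzero rows, then $\|Pu\|\ge\sigma\|u\|$. The $S_i$ are independent and $r$-dimensional, and sums of at most $t$ of them have coherence at most $C$. For $u\in R_i$, $|A|=s$ and $i\notin A$,*
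$$\operatorname{dist}(Fu,S_A)\ge\begin{cases}\sigma|u_{i1}|,&t>s,\\ \sigma\sqrt{g_0r/n}\,|u_{i1}|,&t=s.\end{cases}\tag{7}$$

Let $Z=\ker P$. Put $Z_0=Z$ if $t>s$, and $Z_0=Z\cap\ker\phi$ if $t=s$. The map $Q$ identifies $Z_0$ isometrically with a coordinate space $\mathbb R^d$, one of whose coordinates is $\psi$. Let $z\in Z_0$ be the unit vector with $\psi(z)=1$.

For $w\in Z$, let $w^+$ be $w$ with its last $s$ rows set to zero, and let $w^-=w^+-w$. Then
$$Fw^+\in S_1+\dots+S_s,\qquad Fw^-\in S_{s+1}+\dots+S_{2s}.$$
If $w\in Z_0$, these two vectors differ only on the weak rows.

### B. Columns with hidden assignments

Call a finite set $W\subset Z_0\setminus\{0\}$ *$(\lambda,\theta)$-regular* if its points have norm at most $1/2$ and every difference $v$ of distinct points of $W\cup\{0\}$ satisfies
$$\|v\|\ge\lambda,\qquad \|Qv\|_\infty\le\theta\|v\|.$$

**Lemma 2.** *If $W$ is $(\lambda,\theta)$-regular, then for every choice of signs $\xi_w\in\{+,-\}$, the vectors $Fw^{\xi_w}$ and their pairwise differences have coherence at most $Cr\theta^2$.*

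Thus B3 places no constraint on the signs. The next lemma says how many signs there can be.

**Lemma 3.** *Let $M\ge1$, $0<a\le1/8$ and $0<\gamma<1$. There are sets of at least $M$ points of each of the following kinds:*

*(a) an $(aM^{-1/d},1)$-regular set within distance $a$ of $z/4$, on which $\psi\ge1/8$;*

*(b) a $(c_\gamma M^{-1/((1-\gamma)d)},\,C_\gamma/\sqrt d)$-regular set on which $\psi\ge1/(6\sqrt d)$.*

**Lemma 4.** *Let $W\subset Z$ be finite, and suppose that each $Fw$, $w\in W$, has at most $m$ nonzero entries. Assign at most $b$ column positions to each $w$ and fill them with $Fw^{\xi_w}$, using independent uniform signs. Keep all other columns fixed. If $mbp\le1/2$, then for every estimator, every norm and every position $j$ assigned to $w$,*
$$\Pr\big(\|\hat x_j-x_j\|\ge\|Fw\|/2\big)\ge1/4,$$
*where the probability includes the signs.*

*Proof of Theorem 2.* If $t=s$, take $g_0=\lfloor n/(4r)\rfloor$. By Lemma 1 the family is admissible for every $\lambda$ and $g$. There are at most $2d+g$ weak rows, and we may assume $p\le1/(8d)$. Choose
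$$(g,b,M)=\begin{cases}\big(0,\ \lfloor1/(4dp)\rfloor,\ 8dpN_0\big)&\text{for the }\ell_\infty\text{ bound},\\ \big(\lfloor1/(4p)\rfloor,\ 1,\ N_0\big)&\text{for the }\ell_2\text{ bound}.\end{cases}$$
In both cases $(2d+g)bp\le1/2$ and $bM\ge N_0$.

Take $W$ and $\lambda$ from the corresponding part of Lemma 3, with $a=1/8$. Assign $N_0$ positions as in Lemma 4 and set the other columns to zero. Since $r\le2d$, Lemma 2 and (6) show that every resulting matrix lies in $\mathcal M$.

The vector $Fw$ has $g+1$ entries equal to $\lambda\sqrt{r/n}\,\psi(w)$. Using $(8d)^{1/d}\le8$, and $d\le sr$ in part (b), we see that $\|Fw\|/2$ is at least the claimed bound. Sum Lemma 4 over the $N_0$ positions and choose signs that attain at least the average. □

The remaining hypotheses of [1] can be met by adding columns that do not depend on the signs.

**Lemma 5.** *Let $s=t=2$, and let $r,n,p$ be as in Theorem 1. Let $g=0$, and let $g_0$ be $\lfloor n/(4r)\rfloor$ or $\lfloor1/(4p)\rfloor$. There is an absolute constant $a$ such that the following holds for infinitely many $N$. Take $\lambda$ and a set $W$ of exactly $N/n^3$ points from Lemma 3(a), with $M=N/n^3$. One can add $N-N/n^3$ fixed columns to the columns $Fw^{\xi_w}$ so that, for all signs, the hypotheses of [1, Theorem 1] hold with*
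$$\mu_0\le C,\qquad\mu_1\le Cr,\qquad\epsilon_0=c\sqrt{g_0r/n}.$$
*After an arbitrarily small perturbation of $W$ within $Z$ and of the added columns, the columns are also in general position for all signs.*

*Proof of Theorem 1.* For (a), use the first value of $g_0$ and no perturbation. Each $Fw$ has at most $2r$ nonzero entries. For (b), use the second value and perturb. Each $Fw$ then has at most $2r+g_0\le1/(2p)$ nonzero entries. In both cases $\|Fw\|_\infty\ge c\sqrt{r/n}\,N^{-1/(2r-1)}$. Apply Lemma 4 with $b=1$ to one assigned position, and choose signs that attain at least the average. □

### C. Analysis of consistent completions

Fix $X\in\mathcal M$ and an admissible family $(S_i)$ for it. Put $\Lambda=\mu_0tr$ and $J=C_3L/p$, with $C_3$ large in terms of $s$. Taking the constant in (4) large gives
$$6srJ\Lambda/n\le\epsilon_0^2/16,\qquad 4J\mu_1\le n.\tag{8}$$
For any admissible family $T=(T_i)$, define
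$$\mathcal E_j(T)=\{\operatorname{supp}(y-x_j):\ y\in T_B,\ |B|=s\}.$$
We call $(\mathcal E_j(T))_{j\le N}$ the *profile* of $T$. It does not depend on the sampling.

**Lemma 6.** *The number of profiles is at most $\exp\big(Cknr(r\log(2n)+\log(kN))\big)$.*

**Lemma 7.** *For fixed $T$ and $j$, the probability that $\Omega_j$ is disjoint from some $E\in\mathcal E_j(T)$ with $|E|>J$ is at most $\alpha p/12$.*

A *near point* of $x_j$ is a vector in some $T_B$, $|B|=s$, that differs from $x_j$ in at most $J$ entries. A column is *ambiguous* if it has two distinct near points. The next lemma is the source of the exponent.

**Lemma 8.** *For every admissible $T$, the ambiguous columns lie in at most $K^3$ subspaces of dimension at most $d$. If $d=0$, there are none.*

**Lemma 9.** *Let $\hat X\in\mathcal M$. Suppose that its columns $j$ and $l$ each have at most $J$ wrong entries, and that $\hat x_l$ is correct in row $a$. Then*
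$$|\hat x_j(a)-x_j(a)|\le\tfrac52\sqrt{\mu_1/n}\,\|x_j-x_l\|_2.$$

*Proof of Theorem 3.* Fix one representative family for each profile, and define near points using that representative. Call a column a *misfit* if it has exactly one near point and this point is not $x_j$. For each misfit, fix a row $a_j$ where the two differ.

If $d\ge1$, define $h$ by
$$K^3(3/h)^d\log(2n)=\alpha pN/48.$$
If $h\le1$, Lemma 8 and the volume bound for covering a ball let us partition the ambiguous columns into $M\le K^3(3/h)^d$ cells of diameter at most $2h$. If $h>1$ or $d=0$, we use no cells.

For each profile consider three events.

1. Fewer than $\alpha pN/6$ columns have the property in Lemma 7.
2. If there are at least $\alpha N/3$ misfits, then at least $\alpha pN/6$ of them are observed in their row $a_j$.
3. For every collection of cells containing at least $\alpha N/3$ columns, and every choice of one row per cell, at least $\alpha pN/6$ of these columns are observed in the row chosen for their cell.

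By Chernoff's bound, the failure probabilities are at most $e^{-\alpha pN/36}$, $e^{-\alpha pN/24}$ and $(n+1)^Me^{-\alpha pN/24}\le e^{-\alpha pN/48}$. By Lemma 6 and (4), all three events hold for all profiles with probability at least $1-3e^{-\alpha pN/96}$.

Now let $\hat X\in\mathcal M$ agree with the observations, and consider the profile of its family. The set $E_j=\operatorname{supp}(\hat x_j-x_j)$ belongs to $\mathcal E_j$ and is disjoint from $\Omega_j$. Call $j$ *good* if $|E_j|\le J$. By event 1, fewer than $\alpha pN/6$ columns are not good.

For good $j$, we have $E_j=\operatorname{supp}(y-x_j)$ for a near point $y$. Hence a good misfit is not observed in row $a_j$, and event 2 shows that there are fewer than $\alpha N/3$ misfits. A good column that is neither a misfit nor ambiguous has $E_j=\emptyset$. This settles $d=0$. It also settles $h>1$, since B3 always gives $\|\hat x_j-x_j\|_\infty\le2\sqrt{\mu_1/n}$.

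Finally, call a cell *blind* if some row is observed in none of its good columns. By event 3, blind cells contain fewer than $\alpha N/3$ columns. For a good column in any other cell, Lemma 9 applies in every row and bounds the error by $5h\sqrt{\mu_1/n}$. This is (5). In total we excluded fewer than $\alpha N$ columns. □

## IV. Example

The obstruction is easy to see when $r=1$. Let $3$ divide $n-1$. Let $f_1,f_2,f_3$ be the normalized indicators of three equal parts of the first $n-1$ rows, and put $\delta=1/(N\sqrt n)$. Let $S_1,\dots,S_4$ be spanned by
$$f_1+f_2,\qquad f_1-f_2,\qquad f_1+f_3+\delta e_n,\qquad f_1-f_3+\delta e_n.$$
These lines are independent, and any three have a sum of bounded coherence. Consider
$$x_j=\frac{j}{2N}\,(f_1+\xi_j\delta e_n),\qquad \xi_j\in\{0,1\},\quad 1\le j\le N.$$
The column $x_j$ lies in $S_1+S_2$ if $\xi_j=0$, and in $S_3+S_4$ otherwise. For every choice of bits, the columns and their differences have coherence at most $4$. Yet $\xi_j$ affects a single entry of the matrix, so it can be learned only by observing that entry.

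For $\xi_j=0$, the residual of $x_j$ with respect to $S_3+S_4$ is parallel to $\delta f_1-e_n$. Its coherence is nearly $n$, although $\mu_1\le4$.

## V. Conclusion

Incoherence of column differences does not make the assignment of a mixed column unique. It forces nearby columns to have nearly the same missing entries, and this yields the rate $N^{-1/d}$ on a set of ambiguous columns of dimension $d$. In the worst case this rate cannot be improved when $\mu_1$ is of order $r$. Our hard subspaces depend on $N$ and have a coherent total sum, which Theorem 3 shows to be unavoidable. For a fixed $\mu_1\ge C_\gamma$ and large $r$, we have located the effective dimension only between $(1-\gamma)d$ and $d$. Its exact value, and an efficient method attaining the rate, are left open.

## Appendix

### A. Proof of Lemma 1

The main rows have squared norm $\|Pu\|^2$. The other rows contribute at most $\|Qu\|^2+\|u\|^2/2$. Together with $m_0\ge n/(8tr)$, this proves (6). The vector $Fu$ determines $Ou$, so $F$ is injective. Hence the $S_i$ are independent and $r$-dimensional.

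If $u$ has at most $t$ nonzero rows, the definition of $\sigma$, applied to each column, gives $\|Pu\|\ge\sigma\|u\|$. Thus $\|Fu\|_\infty^2\le(Cr/n)\|Fu\|_2^2$. The coherence bound follows because $\max_a\|\mathcal P_Se_a\|_2$ is the maximum of $\|x\|_\infty$ over unit vectors $x\in S$.

Let $v$ be supported on the rows in $A$. Then $u-v$ has at most $s+1$ nonzero rows. If $t>s$, the preceding bound gives (7). If $t=s$, then
$$\|F(u-v)\|_2^2\ge\frac{g_0r}{n}\big(\|P(u-v)\|^2+\phi(u-v)^2\big).$$
The bracket includes the squares of the first $s+1$ entries of the first column of $O(u-v)$. It is therefore at least $\sigma^2u_{i1}^2$. □

### B. Proof of Lemma 2

Take distinct $w,w'\in W\cup\{0\}$ and put $v=w-w'$. The corresponding difference of columns is
$$y=Fv^+-\mathbf 1_{\{\xi_w=-\}}Fw+\mathbf 1_{\{\xi_{w'}=-\}}Fw'.$$
The last two terms are supported on the weak rows. Their entries have absolute value at most $\lambda\theta\sqrt{r/n}\le\theta\|v\|\sqrt{r/n}$.

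Since $Pv=0$, every column of $v$, and hence of $v^+$, has norm at most $\sqrt s\,\|Qv\|_\infty$. By (6), it follows that $\|y\|_\infty\le C\theta\sqrt{r/n}\,\|v\|$.

On the other hand, $Pv^+=Pv^-$ gives
$$\|y\|_2\ge\|Pv^+\|\ge\sigma\max(\|v^+\|,\|v^-\|)\ge\sigma\|v\|/2.$$
The two estimates give $\mu(y)\le Cr\theta^2$. □

### C. Proof of Lemma 3

For (a), take a maximal $aM^{-1/d}$-separated subset of the ball of radius $a$ about $z/4$ in $Z_0$. The balls of radius $aM^{-1/d}$ about its points cover this ball, so it has at least $M$ points. Its points have norm between $1/8$ and $3/8$ and satisfy $\psi\ge1/8$.

For (b), identify $Z_0$ with $\mathbb R^d$, and let $H$ be the binary entropy function. Choose $0<\delta<1/2$ so small that $\rho=(1-\delta)/2$ satisfies $2^{1-H(\delta)}\ge\rho^{-(1-\gamma)}$. By the Gilbert–Varshamov bound [12], there is $G\subset\{0,1\}^d$ with at least $2^{(1-H(\delta))d}$ words and pairwise Hamming distances greater than $\delta d$.

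Let $\ell\ge1$ be the least integer with $\rho^{-(1-\gamma)d\ell}\ge M$, and set
$$W=\Big\{\frac1{6\sqrt d}\Big(\mathbf 1+\sum_{i=0}^{\ell-1}\rho^ib_i\Big):\ b_0,\dots,b_{\ell-1}\in G\Big\}.$$
All coordinates lie between $1/(6\sqrt d)$ and $1/(2\sqrt d)$. This gives the bounds on the norm and on $\psi$, and handles differences with zero.

Suppose two sequences first differ at level $i$. Their sums differ by at most $2\rho^i$ in every coordinate. In more than $\delta d$ coordinates they differ by at least
$$\rho^i\Big(1-\frac\rho{1-\rho}\Big)\ge\delta\rho^i.$$
The points are therefore distinct, so $|W|\ge M$. Their difference $v$ satisfies
$$\|v\|\ge\delta^{3/2}\rho^{\ell-1}/6,\qquad \|Qv\|_\infty\le2\delta^{-3/2}\|v\|/\sqrt d.$$
Minimality of $\ell$ gives $\rho^{\ell-1}\ge M^{-1/((1-\gamma)d)}$. □

### D. Proof of Lemma 4

Changing $\xi_w$ changes at most $mb$ entries of the matrix. With probability at least $1/2$, none of them is observed. Conditional on this event, $\xi_w$ is uniform and independent of the estimator's output. By the triangle inequality, that output is at distance at least $\|Fw\|/2$ from one of $Fw^+$ and $Fw^-$. □

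### E. Proof of Lemma 5

*Constants.* The last row of $O$ is proportional to $(1,-3,3,-1)$. Up to an invertible change of coordinates, the first two rows map $(1,-3,0,0)$ to $(-2,-5)$, and the $i$th basis vector to $(1,i)$. These images are not parallel for any $i\le4$. Hence
$$\kappa:=\min_i\operatorname{dist}(Pz^+,PR_i)$$
is an absolute constant in $(0,1]$. Set
$$a=\kappa/8,\qquad\epsilon_0=\min\{\sigma/16,\kappa/64\}\sqrt{g_0r/n},\qquad\tau=\sigma\epsilon_0/64,\qquad q=n^{-3}.$$

*The columns.* Choose $Y_i\subset R_i$ so that $FY_i$ is a maximal $(\epsilon_0/8)$-separated subset of
$$\{x\in S_i:\ \epsilon_0/2\le\|x\|_2\le1-\epsilon_0/8\}.$$
Then $|Y_i|\le(17/\epsilon_0)^r$, and every $x\in S_i$ with $\epsilon_0\le\|x\|_2\le1$ is within $\epsilon_0/4$ of $FY_i$. Let $e^{(i)}\in R_i$ have a single entry $1$, in position $(i,1)$, with indices modulo $4$. Fix a rational number $\omega$ with
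$$49^{-r}\epsilon_0^{2r}q/8\le\omega\le49^{-r}\epsilon_0^{2r}q/4.$$
We use four kinds of columns.

- The *hidden* columns $Fw^{\xi_w}$ make up a fraction $q$.
- Two *anchors*, $Fz^+/16$ and $Fz^-/32$, each make up a fraction $q$.
- For each $y\in Y_i$, the *satellite* $F(y+\tau e^{(i+1)})$ makes up a fraction $\omega$.
- The remaining, *pure*, columns are divided equally among the four sets $FY_i$, and equally within each set.

All have norm less than one. The satellites make up a fraction at most $q$ in total. So for all signs and large $n$,
$$q\le q_i\le3q,\qquad p_i\ge1/5.$$
The bound on $|Y_i|$ does not depend on $N$, so only finitely many rational fractions can occur. We take $N$ to be a multiple of all their denominators.

*Verification of A1.* Lemma 1 handles the subspaces and the individual columns, and Lemma 2 handles two hidden columns. For every other pair of distinct coefficients $u,u'$, we show that
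$$\|u-u'\|\le C\|P(u-u')\|.\tag{9}$$
By (6), this gives coherence at most $Cr$.

Suppose both columns are pure or satellites, arising from $y$ and $y'$. If $y=y'$, then $u-u'$ has one nonzero row and (9) holds. Otherwise $\|y-y'\|\ge\epsilon_0/16$ and $\|P(y-y')\|\ge\sigma\|y-y'\|$. The matrix $u-u'$ differs from $y-y'$ by at most $2\tau\le\sigma\|y-y'\|/2$, which gives (9).

Under $P$, the coefficients of hidden columns and anchors are at distance at least $\kappa/32$ from every $PR_i$. Those of the anchors are also at least $\kappa/32$ from each other and from the hidden ones. So $\|P(u-u')\|\ge\kappa/32-\tau\ge\kappa/64$ in all remaining cases. Every coefficient has norm at most $1/\sigma$, and (9) follows.

*Verification of A2(i).* Let $x_0=Fe^{(i)}/4$. Every $Fu\in S_i$ within $\sigma/8$ of $x_0$ has $|u_{i1}|\ge1/8$. By (7), it is at least $2\epsilon_0$ from the other sums. The $(\epsilon_0/4)$-balls about such points of $FY_i$ cover the ball of radius $\sigma/16$ about $x_0$ in $S_i$. There are thus at least $(\sigma/(4\epsilon_0))^r$ such points, and we may take $v_0=(\sigma/68)^r$.

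*Verification of A2(ii).* Let $x\in S_{i,\epsilon_0}$ have norm at most one. Its norm is at least $\epsilon_0$, so some point of $FY_i$ lies within $\epsilon_0/4$ of it. That point makes up a fraction at least $(\epsilon_0/17)^rp_i\ge v_0(\epsilon_0/\sqrt3)^rp_i$. Its satellite lies within $\epsilon_0/2$ of $x$, so we may take $v_1=49^{-r}/24$.

Hidden columns and anchors are more than $2\epsilon_0$ from $x$. A satellite within $2\epsilon_0$ of $x$ arises from a point of some $FY_l$ within $3\epsilon_0$ of $x$. By volume, each $FY_l$ has at most $49^r$ such points. These satellites make up a fraction at most $4\cdot49^r\omega\le\epsilon_0^{2r}q_i$, so we may take $v_2=1$.

*The numerical conditions.* The numbers $v_0,v_1$ depend only on $r$, and $\epsilon_0\ge c/\sqrt n$. Thus $\log(4\beta_0n)=O_r(\log n)$, and the first condition in (2) holds for large $n$. The right side of the second is at least a positive constant depending on $r$ times
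$$\frac{\min(p^2,p^4n)}{\log^6n}\ge\frac{\log^{10}n}{n^3},$$
whereas $q_i/p_i\le15n^{-3}$. The threshold $N_*$ is bounded independently of $N$ and the signs, so $N\ge N_*$ for large $N$.

*General position.* Perturb each added column independently and uniformly in a small ball of its own subspace or sum. Perturb each $w$ likewise within $Z$. The maps $w\mapsto Fw^\pm$ are isomorphisms from $Z$ onto $S_1+S_2$ and $S_3+S_4$, since $\dim Z=2r$ and $\|Pw^\pm\|\ge\sigma\|w\|/2$. So general position holds almost surely, for all signs at once. Fix one such perturbation.

Two formerly equal columns now differ by a vector in one pairwise sum, which has coherence at most $Cr$. The finitely many other coherence bounds persist by continuity, after doubling $C$. Every distance used for A2 was verified with room to spare, so A2 persists as well. □

### F. Proof of Lemma 6

Write $T_i$ as the column span of an $n\times r$ matrix $U_i$, and let $U_B$ be the concatenation over $i\in B$. A set $E$ equals $\operatorname{supp}(y-x_j)$ for some $y\in T_B$ if and only if two conditions hold. The system $U_Bv=x_j$ must be solvable on the rows outside $E$, and adding any one row of $E$ must strictly shrink its solution set. Here we use that a real affine space is not a finite union of proper affine subspaces.

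Both conditions are determined by the ranks of row submatrices of $U_B$ and $[U_B\ x_j]$. The profile is therefore determined by which minors of the matrices $[U_B\ x_j]$ vanish.

There are at most $m=NK(n+1)^{sr+1}$ such minors. They are polynomials of degree at most $D=sr$ in the $\nu=knr$ entries of the $U_i$. By [15], $m$ polynomials of degree at most $D$ in $\nu$ variables have at most $\binom{mD+\nu}{\nu}\le(mD+1)^\nu$ zero patterns. Since $K\le k^s$, the claim follows. □

### G. Proof of Lemma 7

Write $\Omega_j$ as the union of two independent samples, each of rate $p'=1-\sqrt{1-p}\ge p/2$. Fix $B$. By B1, the rows of an orthonormal basis matrix of $T_B$ have squared norm at most $\Lambda/n$.

We use the matrix Chernoff bound [16]. If independent positive semidefinite $m\times m$ matrices have norm at most $R$ and their sum has mean $p'I$, then the least eigenvalue of the sum is at most $p'/2$ with probability at most $me^{-p'/(8R)}$. Applied to the outer products of the sampled rows, this shows that restriction to the first sample is injective on $T_B$, except with probability $sr\,e^{-pn/(16\Lambda)}$.

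When it is injective, at most one $y\in T_B$ agrees with $x_j$ on the first sample. If this $y$ differs from $x_j$ in more than $J$ rows, the second sample misses them all with probability at most $e^{-pJ/2}$. Summing over $B$ bounds the probability in the lemma by
$$K\big(sr\,e^{-pn/(16\Lambda)}+e^{-pJ/2}\big).$$
By (8), both exponents have magnitude at least $C_3L/2$. Since $K\le k^s$, $r\le n$ and $p\ge1/n$, the bound is at most $\alpha p/12$ for large $C_3$. □

### H. Proof of Lemma 8

For each ambiguous column choose $A,B,B'$ of size $s$ with $x_j\in S_A$ and distinct near points $y_j\in T_B$, $y_j'\in T_{B'}$. This splits the ambiguous columns into at most $K^3$ groups. Fix a nonempty group, and let
$$V=\operatorname{span}\{(x_j,y_j,y'_j)\}\subset S_A\times T_B\times T_{B'}.$$
Since $V\ne\{0\}$, both claims follow once we prove $\dim V\le d$.

Some $3sr$ or fewer of the triples span $V$. So there is a set $I$ of at most $6srJ$ rows such that $x=y=y'$ outside $I$ for every $(x,y,y')\in V$. By B1 and (8), every vector $v$ in a sum of at most $t$ of the $S_i$, or of the $T_i$, satisfies
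$$\|v_I\|_2\le\sqrt{|I|\Lambda/n}\,\|v\|_2\le(\epsilon_0/4)\|v\|_2.\tag{10}$$
In particular, no such nonzero vector is supported on $I$.

This has two consequences. First, the projection $V\to T_B$ is injective, since $y=0$ forces $x$ and $y'$ to be supported on $I$. Second, $|B\cup B'|>t$, since $y_j-y_j'$ is nonzero and supported on $I$.

Choose $G$ with $B\subset G\subset B\cup B'$ and $|G|=t$. Consider the map $V\to T_{B'}/T_{G\cap B'}$ that sends $(x,y,y')$ to the class of $y'$. Its image has dimension at most $(|B\cup B'|-t)r$. On its kernel, $y-y'\in T_G$ is supported on $I$, so $y=y'$. Independence of the subspaces indexed by $G$ then gives $y\in T_{B\cap B'}$. Hence
$$\dim V\le(|B\cup B'|-t)r+|B\cap B'|\,r=(2s-t)r.$$

Suppose finally that $\dim V\ge sr$. Then the projection $V\to T_B$ is onto. Take $i\in B\setminus B'$, the unit vector $y\in T_i$ given by B2, and a triple $(x,y,y')\in V$. By (10),
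$$\|y-y'\|_2\le\frac{\epsilon_0}4\big(\|y\|_2+\|y'\|_2\big)\le\frac{\epsilon_0}4\big(2+\|y-y'\|_2\big).$$
Thus $\|y-y'\|_2\le2\epsilon_0/3$, contradicting B2. So $\dim V\le sr-1$ as well. □

### I. Proof of Lemma 9

Put $v=x_j-x_l$ and $\hat v=\hat x_j-\hat x_l$. They agree outside at most $2J$ rows. By B3 and (8),
$$\|\hat v\|_2^2\le\|v\|_2^2+\frac{2J\mu_1}{n}\|\hat v\|_2^2\le\|v\|_2^2+\tfrac12\|\hat v\|_2^2,$$
so $\|\hat v\|_2\le\sqrt2\,\|v\|_2$. Since $\hat x_l(a)=x_l(a)$, a second use of B3 gives
$$|\hat x_j(a)-x_j(a)|=|\hat v(a)-v(a)|\le(1+\sqrt2)\sqrt{\mu_1/n}\,\|v\|_2.\qquad\square$$
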